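# How Many Bias-Conflicting Examples Does Overparameterized Fair Learning Need? Exact Limits in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Mai & Loubes (2026) showed that overcompensating the training bias can restore equalized odds in overparameterized empirical risk minimization (ERM). We determine how far the accuracy of this remedy can be improved. We use their data model with Gaussian noise and $p/n\to c>1$, and allow every learner that does not know the coordinate basis, which includes all kernel methods. The attainable true and false positive rates are those of an explicit two-dimensional Gaussian problem. Stacked ridge regressions reach this limit whenever the number $m$ of bias-conflicting examples diverges, however slowly.

For linear scores, a dichotomy follows. If the causal and spurious signals are spread proportionally over the noise spectrum, fair and informative prediction needs $m=\Theta(p)$. Otherwise $m=O(\varepsilon^{-2})$ examples, a number independent of $p$, give disparity $\varepsilon$, and this order is optimal. Overcompensated ERM needs order $p$ in both cases. On some instances it is arbitrarily close to random guessing, while another fair kernel method has arbitrarily small error.

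## 1. Introduction

When a target label is correlated with a sensitive attribute, a classifier can fit the label through features that only reflect group membership. The training examples that contradict the correlation are the natural evidence against this shortcut. They are called bias-conflicting, and they are often scarce.

Scarcity matters most for overparameterized models, which can memorize a small set of exceptions while keeping the shortcut (Sagawa et al., 2020). Mai & Loubes (2026) proved that imposing parity on the training set fails in this regime, and that a suitably reversed training disparity yields equalized odds at test time. Their analysis concerns one family of convex programs. It leaves open how accurate a fair classifier can be, and how many conflicting examples it needs.

### 1.1. Conflicting Examples in the Overparameterized Regime

Let the features be $z=y\mu+s\nu+e\in\mathbb R^p$, with label $y\in\{0,1\}$, sensitive attribute $s\in\{0,1\}$ and noise $e$. Among $n$ training examples, $m$ have $y\ne s$.

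Overcompensation produces representer coefficients $\alpha_i$ that are balanced across groups, so that $\sum_i\alpha_is_i\approx0$. The weight left on the label is then

$$\Big|\sum_i\alpha_iy_i\Big|\approx\Big|\sum_i\alpha_i(y_i-s_i)\Big|\le\sqrt m\,\|\alpha\|.$$

This limits the class separation to order $\sqrt{m/p}$. The limit looks unavoidable, since the mean of the other examples reveals only $\mu+\nu$.

Those examples also carry a covariance, however. Suppose that causal features have variance $1$ and spurious features have variance $2$. Let $S$ be the within-cell sample covariance and $\bar z$ the mean of the examples with $y=s=1$. The vector $\beta=(2I-S)\bar z$ has bounded norm, and

$$\nu^\top\beta\approx0,\qquad \mu^\top\beta\approx\|\mu\|^2 .$$

It is fair and informative, although neither $S$ nor $\bar z$ is consistent. Conflicting examples are needed only to decide which filter to apply. We find exactly what this mechanism can achieve and prove that nothing else improves on it.

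### 1.2. Our Contributions

All results assume Gaussian noise with variances bounded above and below, delocalized signals, and $p/n\to c>1$. The bounds on accuracy apply to learners that do not know the coordinate basis.

- Theorem 4.3 gives the limiting set of true and false positive rates over all such learners, including nonlinear and randomized ones. It is determined by an explicit $2\times2$ matrix $J$. If $m\to\infty$, one algorithm attains this limit without knowing the model parameters.

- Corollary 5.1 gives the optimal separation of a fair linear score. Theorem 5.2 shows that the required number of conflicting examples is $\Theta(p)$ when the two signals have proportional spectral profiles, and $\Theta(\varepsilon^{-2})$ for disparity $\varepsilon$ otherwise.

- Theorem 5.3 shows that the balanced error of overcompensated ERM can be arbitrarily close to $1/2$ when the optimal fair error is arbitrarily close to $0$. This comparison uses the characterization of Mai & Loubes (2026).

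Section 6 asks whether nonlinear classifiers escape the dichotomy. When $1\ll m\ll p$, they can be fair and informative exactly when the two profiles are unequal.

## 2. Related Work

**Fairness under overparameterization.** The closest work is Mai & Loubes (2026), whose model we adopt. It builds on the models of Sagawa et al. (2020) and Wald et al. (2022). Wald et al. prove that interpolation can preclude invariance, and obtain an invariant classifier by combining per-environment predictors on held-out data. A second stage on fresh data also appears in Woodworth et al. (2017). Our algorithm borrows this design and the idea of stacking (Wolpert, 1992). It combines predictors across ridge penalties, so it needs no accurate predictor from the minority data.

**Learning from few minority examples.** Kirichenko et al. (2023) and Lee et al. (2023) show empirically that a little additional data can repair or select among predictors trained on biased data. Chatterji et al. (2022) prove nonparametric lower bounds governed by the minority sample size. Zhou et al. (2026) give dimension-dependent rates for recovering an invariant subspace. The covariance is known to affect reliance on spurious features (Bombari & Mondelli, 2025; Holstege et al., 2026), and Janzing & Schölkopf (2018) use the spectral measure of a vector to detect confounding. Our dichotomy identifies when this spectral information can replace minority data.

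**Spectral shrinkage for classification.** Serdobolskii (1983), Dobriban & Wager (2018) and Lolas (2020) analyze regularized discriminant rules in the proportional regime. Lolas optimizes over shrinkage functions for isotropic random means, building on Ledoit & Péché (2011). These analyses concern prescribed families of two-class linear rules. We treat two confounded signals with different profiles, and our converse covers arbitrary classifiers.

## 3. Problem Setup

### 3.1. Data Model and Spectral Profiles

Write $d=(y,s)^\top$ and $M=[\mu,\nu]\in\mathbb R^{p\times2}$. A feature vector in cell $d$ is

$$z=Md+e,\qquad e\sim\mathcal N(0,\Sigma),\qquad\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p),$$

where $\mu$ and $\nu$ have disjoint supports. The training cells $d_1,\dots,d_n$ are deterministic and observed, and the noises are independent. Cell $(y,s)$ contains $n_{ys}$ examples, so $m=n_{10}+n_{01}$.

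The *spectral profile* of $\mu$ is the measure $\sum_l\mu_l^2\delta_{\sigma_l}$. It records how much causal signal lies at each noise level. The profile of $\nu$ is defined in the same way.

### 3.2. Learners and Performance

A learner maps the training set and an independent random seed to a classifier $h:\mathbb R^p\to[0,1]$. The classifier does not see $s$ at test time. Its rates are $r_d=\mathbb E_e\,h(Md+e)$, computed for the trained $h$. Equalized odds (Hardt et al., 2016) means $r_{y0}=r_{y1}$ for both labels.

A *linear learner* returns a score $\beta^\top z+b$ with $\beta\ne0$. Its *separation* and *disparity* are

$$a(\beta)=\frac{\mu^\top\beta}{\sqrt{\beta^\top\Sigma\beta}},\qquad u(\beta)=\frac{\nu^\top\beta}{\sqrt{\beta^\top\Sigma\beta}}.$$

The largest equalized odds violation over all thresholds is $2\Phi(|u|/2)-1$, where $\Phi$ is the standard normal distribution function. We call a linear learner *fair* if $u\to0$ in probability. Its balanced error at the best threshold is then $\Phi(-|a|/2)+o_P(1)$.

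## 4. Sharp Characterization of Attainable Performance

**Assumption 4.1** (Proportional regime). As $n\to\infty$:

1. $p/n\to c\in(1,\infty)$ and $n_{ys}/n\to q_{ys}$, with $q_{11}>0$.
2. All $\sigma_l$ lie in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$, and $p^{-1}\sum_l\delta_{\sigma_l}$ converges weakly to $H$.
3. $\|\mu\|_\infty,\|\nu\|_\infty=O(p^{-1/2})$, and the two profiles converge weakly to nonzero measures $\rho_\mu,\rho_\nu$.

The conflicting fraction $\bar q=q_{10}+q_{01}$ may be zero.

**Assumption 4.2** (Unknown basis). Training and test features reach the learner after multiplication by one unobserved, uniformly random orthogonal matrix $O$.

We express $h$ and $\beta$ in the original coordinates. A kernel method uses only inner products, so for kernel methods Assumption 4.2 changes nothing and the results hold for each fixed sequence of instances.

Let $F$ be the limiting spectral distribution of the noise Gram matrix $(e_i^\top e_j/n)_{i,j\le n}$. Its Stieltjes transform $g(\zeta)=\int(x-\zeta)^{-1}dF(x)$ satisfies

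$$\zeta=-\frac1g+c\int\frac{t}{1+tg}\,dH(t).\tag{1}$$

The support of $F$ is a compact subset of $(0,\infty)$. The function $g$ extends continuously from the upper half-plane to $(0,\infty)$, and $F$ has density $\operatorname{Im}g/\pi$ (Silverstein, 1995; Silverstein & Choi, 1995).

Put $\rho=\operatorname{diag}(\rho_\mu,\rho_\nu)$ and $V=\sum_dq_d\,dd^\top$. Where $\operatorname{Im}g(x)>0$, define

$$A(x)=\int\frac{t\,d\rho(t)}{|1+tg(x)|^2},\qquad B(x)=\int\frac{d\rho(t)}{|1+tg(x)|^2}=\operatorname{diag}\big(B_\mu(x),B_\nu(x)\big).$$

The *information matrix* is

$$J=\int\Lambda^\top\Pi^{-1}\Lambda\,dF,\qquad\Lambda=V^{1/2}B,\qquad\Pi=V^{1/2}AV^{1/2}+|g|^{-2}I_2.\tag{2}$$

Finally, let $w_d\sim\mathcal N(Jd,J)$ and

$$\mathcal R(J)=\big\{(\mathbb E\,\psi(w_d))_{d\in\{0,1\}^2}\ :\ \psi:\mathbb R^2\to[0,1]\text{ measurable}\big\}.$$

**Theorem 4.3** (Attainable performance). *Let Assumptions 4.1 and 4.2 hold.*

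*(i) For every learner, the distance from $(r_d)_d$ to $\mathcal R(J)$ tends to zero in probability.*

*(ii) For every linear learner and every fixed $v\in\mathbb R^2$,*

$$|v_1a(\beta)+v_2u(\beta)|\le\sqrt{v^\top Jv}+o_P(1).$$

*(iii) If $m\to\infty$, Algorithm 1 with $n_h=\lfloor m^{1/2}\rfloor$ and $\ell=\lfloor m^{1/4}\rfloor$ returns $\hat G\in\mathbb R^{p\times2}$ such that $M^\top\hat G\to J$ and $\hat G^\top\Sigma\hat G\to J$ in probability.*

By (iii), the pair of scores $\hat G^\top z$ has limiting law $\mathcal N(Jd,J)$ in cell $d$. Continuous functions of these scores attain a dense subset of $\mathcal R(J)$, so (i) is sharp. Algorithm 1, given in Appendix B, is a kernel method. For $\Sigma=I$, Eq. (2) reduces to $J=\bar\rho(V\bar\rho+cI)^{-1}V\bar\rho$, where $\bar\rho=\rho(\mathbb R)$.

The main difficulty is that a learner may depend irregularly on individual eigenvalues and eigenvectors of the Gram matrix. We show that rotations within narrow spectral windows change the relevant density by a factor $e^{\epsilon n}$, with $\epsilon$ arbitrarily small. Concentration on the sphere overcomes this factor and leaves only spectral filters. Treating test noises as extra training columns then extends the bound to nonlinear classifiers.

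## 5. Consequences

Assumptions 4.1 and 4.2 hold throughout Sections 5 and 6.

### 5.1. The Best Fair Linear Score

We show in Appendix A.1 that $J_{22}>0$. Define

$$\Delta^2=J_{11}-J_{12}^2/J_{22}.$$

**Corollary 5.1** (Optimal fair separation). *Every fair linear learner has $|a(\beta)|\le\Delta+o_P(1)$. If $m\to\infty$ and $\Delta>0$, the vector $\hat\beta$ returned by Algorithm 1, with the parameters of Theorem 4.3, is fair and satisfies $a(\hat\beta)\to\Delta$ in probability.*

The optimal balanced error of a fair linear score is thus $\Phi(-\Delta/2)$. Group-specific thresholds would raise the optimal separation to $\sqrt{J_{11}}$, so $J_{12}^2/J_{22}$ is the exact cost, in squared separation, of not observing $s$ at test time.

### 5.2. A Dichotomy for the Number of Conflicting Examples

Measure the mismatch between the profiles by

$$\delta=\min_{\gamma\in\mathbb R}\|B_\mu-\gamma B_\nu\|_{L^2(F)}.$$

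**Theorem 5.2** (Dimension-free or linear in the dimension). *We have $\delta=0$ if and only if $\rho_\mu$ and $\rho_\nu$ are proportional. Moreover,*

$$C^{-1}(\delta^2+\bar q)\le\Delta^2\le C(\delta^2+\bar q),\tag{3}$$

*where $C$ depends only on $c,H,\rho$ and a lower bound on $q_{11}$.*

*(a) Suppose that the profiles are proportional. Every fair linear learner has $a(\beta)^2\le C'm/p+o_P(1)$ for a constant $C'$. Algorithm 1 attains this order when $\bar q>0$.*

*(b) Suppose that the profiles are not proportional and $\bar q=0$, and let $0<a_0<\Delta$. There are constants $\ell$ and $C'$ with the following property. For every fixed $m\ge C'$ and all large $n$, Algorithm 1 with $n_h=\lfloor m/3\rfloor$ gives, with probability at least $0.9$,*

$$a(\hat\beta)\ge a_0,\qquad |u(\hat\beta)|\le C'/\sqrt m.$$

*(c) The rate in (b) is optimal. There is $c'\in(0,1)$, depending only on $\rho_\mu$, for which the following holds. Fix $m\ge1$ and $a_0>0$, and put $\theta=c'/\sqrt m$. Suppose that a linear learner has $|a|\ge a_0$ and $|u|\le\theta a_0/3$ with probability at least $0.9$. Then it has $|u|>\theta a_0/3$ with probability at least $0.8-o(1)$ on another sequence of instances, with the same $\Sigma$, the same $\mu+\nu$, and profiles $(1-\theta)\rho_\mu$ and $\rho_\nu+\theta\rho_\mu$.*

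The matrix $J$ is the same throughout the range $1\ll m\ll p$. In particular, $\log\log p$ conflicting examples give the same limiting fair accuracy as $p/\log p$ of them.

### 5.3. How Far Overcompensation Is from Optimal

Consider the fair ERM program of Mai & Loubes (2026, Eq. (6)), with a loss satisfying their Assumption 4.3 and fixed ridge and compensation parameters. Its solution has $\beta=n^{-1}\sum_i\hat\alpha_iz_i$ and $\sum_i\hat\alpha_i=0$.

Call the solution *balanced* if $n^{-1}\sum_i\hat\alpha_is_i\to0$ in probability. Their Corollary 5.1 shows that this is equivalent to asymptotic equalized odds. Call it *nondegenerate* if $\|\hat\alpha\|^2/n$ is bounded away from zero with probability tending to one.

**Theorem 5.3** (Maximal gap). *Suppose also that all four $q_{ys}$ are positive and that $y$ and $s$ are positively correlated. Every balanced, nondegenerate solution satisfies*

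$$a(\beta)^2\le\frac{\|\mu\|^4}{\sigma_-^2}\,\frac mp+o_P(1).\tag{4}$$

*For every $\varepsilon>0$, there is such a sequence of instances on which these solutions have balanced error at least $1/2-\varepsilon-o_P(1)$, while Algorithm 1 is fair with balanced error at most $\varepsilon+o_P(1)$.*

Comparing Eq. (3) with Eq. (4) locates the loss: overcompensated ERM does not obtain the term $\delta^2$.

## 6. Further Discussion: Do Nonlinear Classifiers Escape the Dichotomy?

Proportional profiles with different total masses leave one useful direction, along which the four cell means are distinct. A linear score cannot use it fairly, but a nonlinear classifier can.

**Theorem 6.1** (Arbitrary classifiers). *Let $m\to\infty$ with $m=o(p)$.*

- *If $\rho_\mu=\rho_\nu$, every learner with $r_{y1}-r_{y0}\to0$ for both labels also has $r_{1s}-r_{0s}\to0$ for both groups.*
- *If $\rho_\mu\ne\rho_\nu$, there are $\varepsilon>0$ and a continuous $\psi:\mathbb R^2\to[0,1]$, depending only on $J$, such that the classifier $\psi(\hat G^\top z)$ has $r_{ys}\to1/2+\varepsilon y$.*

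*All limits are in probability.*

## 7. Concluding Remarks

In this model, fair accuracy has two sources: the conflicting examples and the spectral mismatch between the signals. The matrix $J$ accounts for both exactly. When the profiles are not proportional, majority data can supply the high-dimensional directions, and conflicting data need only select a combination of them.

The proofs use Gaussian noise with a covariance shared by all cells, whereas Mai & Loubes allow independent non-Gaussian coordinates. We do not prove that the limit extends to such noise. The bounds on accuracy also exclude learners that exploit a known coordinate system. Both extensions remain open.

## A. Proofs of the Theoretical Results

**Notation.** Limits of random quantities are in probability unless stated otherwise. The constant $C$ may change from line to line and does not depend on $n$.

Let $Z=[z_1,\dots,z_n]$, $D=[d_1,\dots,d_n]^\top$ and $V_n=D^\top D/n\to V$. Write $D=\sqrt n\,U_1V_n^{1/2}$, where $[U_1,U_2]$ is orthogonal and $U_1$ has two columns. The training features are equivalent to

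$$X=ZU_1/\sqrt n,\qquad W_0=ZU_2/\sqrt n.$$

The columns of $X-MV_n^{1/2}$ and of $W_0$ are independent $\mathcal N(0,\Sigma/n)$. Append two independent test noises $e,e'$, and set

$$W=[W_0,\ e/\sqrt n,\ e'/\sqrt n],\qquad K=W^\top W,\qquad\chi=W^\top X,\qquad\Xi=W^\top\Sigma^{-1}M.$$

Let $\mathcal G$ be generated by the Gram matrix of $[X,W]$, that is, by $(X^\top X,\chi,K)$.

We use three standard facts.

- **Resolvent equivalent** (Rubio & Mestre, 2011). For $\zeta\notin[0,\infty)$ and deterministic matrices $E_n$ of bounded trace norm,
$$\operatorname{tr}E_n\big[(WW^\top-\zeta)^{-1}+\zeta^{-1}(I+g(\zeta)\Sigma)^{-1}\big]\to0.\tag{5}$$
The same holds for $W_0$.
- **Singular values** (Davidson & Szarek, 2001). The singular values of an $N\times k$ standard Gaussian matrix, $N\ge k$, lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.
- **Polar coordinates** (Muirhead, 1982, Section 2.1). Write an $N\times n$ matrix, $N\ge n$, as $UT^{1/2}$ with $U^\top U=I$. Lebesgue measure is proportional to $\det(T)^{(N-n-1)/2}\,dT\,dU$, with $dU$ uniform.

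### A.1. Spectral Measures

**Lemma A.1.** *Let $\Upsilon$ be independent of $W$ and have a fixed number of columns. Suppose that $\Upsilon^\top\varphi(\Sigma)\Upsilon\to\int\varphi\,d\varrho$ for continuous $\varphi$, where each entry of $\varrho$ is dominated in absolute value by $CH$. Then*

$$\tilde\varrho(x)=\int\frac{t\,d\varrho(t)}{|1+tg(x)|^2}$$

*is bounded $F$-almost everywhere, and for every interval $I$ and continuous $\varphi$,*

$$\Upsilon^\top W(\mathbf 1_I\varphi)(K)W^\top\Upsilon\to\int_I\varphi\,\tilde\varrho\,dF.$$

*Moreover,*

$$\int\frac{\tilde\varrho(x)}{x-\zeta}\,dF(x)=\int\frac{tg(\zeta)}{1+tg(\zeta)}\,d\varrho(t).\tag{6}$$

*Proof.* By polarization, assume that $\Upsilon$ has one column. We have

$$W(K-\zeta)^{-1}W^\top=I+\zeta(WW^\top-\zeta)^{-1}.$$

By Eq. (5), the Stieltjes transform of the spectral measure of $K$ at $W^\top\Upsilon$ therefore tends to the right side of Eq. (6). These positive measures have bounded support with probability tending to one, so they converge weakly.

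The imaginary part of the limiting transform is $\operatorname{Im}g\int t|1+tg|^{-2}d\varrho$. Taking imaginary parts in Eq. (1) gives

$$c\int\frac{t^2\,dH(t)}{|1+tg|^2}=\frac1{|g|^2}-\frac{\operatorname{Im}\zeta}{\operatorname{Im}g}.\tag{7}$$

Eq. (1) also shows that $|g|$ is bounded below for bounded $\zeta$. Hence that imaginary part is at most $C\operatorname{Im}g$. By Stieltjes inversion, the limit measure is dominated by $CF$ and has density $\tilde\varrho$ with respect to $F$. It has no atoms, which permits the factor $\mathbf 1_I$. ∎

Assumption 4.1 gives $\rho_\mu,\rho_\nu\le CH$. Apply the lemma to $\Upsilon=[X,\Sigma^{-1}M]$. The three blocks of $d\varrho$ are

$$V^{1/2}\,d\rho\,V^{1/2}+ct\,dH\,I_2,\qquad t^{-1}V^{1/2}\,d\rho,\qquad t^{-2}\,d\rho.$$

Using Eq. (7) on the real axis, we obtain

$$\chi^\top(\mathbf 1_I\varphi)(K)\chi\to\int_I\varphi\,\Pi\,dF,\qquad\chi^\top(\mathbf 1_I\varphi)(K)\Xi\to\int_I\varphi\,\Lambda\,dF.\tag{8}$$

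The limiting spectral measure of $K$ at $\Xi$ has bounded density with respect to $F$, and $\Xi^\top\Xi\to J_\star:=\int t^{-1}d\rho$. Also, $\Lambda$ is bounded and $C^{-1}I\preceq\Pi\preceq CI$, uniformly in the cell proportions.

We will also need injectivity. Apply Eq. (6) to $[M,\Sigma^{-1}M]$. If $v_1B_\mu+v_2B_\nu=0$ in $L^2(F)$, then

$$\int\frac{d(v_1\rho_\mu+v_2\rho_\nu)(t)}{t+1/g(\zeta)}=0.$$

The values $1/g(\zeta)$ fill an open set, so the signed measure vanishes. Thus

$$v_1B_\mu+v_2B_\nu=0\text{ in }L^2(F)\iff v_1\rho_\mu+v_2\rho_\nu=0.\tag{9}$$

Finally, the bounds on $\Pi$ give, with norms in $L^2(F)$,

$$v^\top Jv\asymp q_{11}\|v_1B_\mu+v_2B_\nu\|^2+q_{10}\|v_1B_\mu\|^2+q_{01}\|v_2B_\nu\|^2.\tag{10}$$

In particular, $J_{22}>0$.

### A.2. Only Spectral Filters Are Informative

For symmetric matrices of the same size, define

$$\omega(T,T')=\sup_{x\in\mathbb R}\big|\operatorname{tr}(T-x)_+-\operatorname{tr}(T'-x)_+\big|.$$

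**Lemma A.2.** *Let $W'$ be $p'\times n$, with $n\le p'\le p$ and independent $\mathcal N(0,\Sigma''/n)$ columns, where $\Sigma''\succeq\sigma_-I$. Let $f$ be the density of $W'^\top W'$. If $T,T'\succeq c_0I/2$, then*

$$|\log f(T)-\log f(T')|\le Cn\,\omega(T,T'),$$

*where $C$ depends only on $c_0$, $\sigma_-$ and a bound on $p/n$.*

*Proof.* Let $\lambda,\lambda'$ be the eigenvalues of $T,T'$ in decreasing order. Since

$$\sum_{i\le j}\lambda_i=\min_x\{jx+\operatorname{tr}(T-x)_+\},$$

every partial sum of $\lambda-\lambda'$ is at most $\omega(T,T')$ in absolute value.

In polar coordinates, with $U_1',\dots,U_n'$ the columns of a uniform orthonormal frame,

$$\log f(T)=\text{const}+\frac{p'-n-1}2\sum_i\log\lambda_i+\log\mathbb E\exp\Big(-\frac n2\sum_i\lambda_i\,U_i'^\top\Sigma''^{-1}U_i'\Big).$$

The last term is symmetric and convex in $\lambda$, so its gradient at an ordered vector is a monotone sequence. Its partial derivatives are bounded by $n/(2\sigma_-)$. On the segment from $\lambda$ to $\lambda'$, the gradient of the middle term is also monotone and bounded by $Cn$.

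For a monotone sequence $(b_i)$, summation by parts gives

$$\Big|\sum_ib_i(\lambda_i-\lambda_i')\Big|\le3\max_i|b_i|\,\omega(T,T').$$

Integrating along the segment proves the claim. ∎

**Lemma A.3.** *Let $K_1,K_2$ be symmetric with the same eigenvalues and $\|K_1-K_2\|\le\eta$. If $N$ has $k$ columns, then*

$$\omega(K_1-NN^\top,K_2-NN^\top)\le k(2+\|N\|^2)\sqrt\eta.$$

*Proof.* Fix $x$, let $\varphi(t)=(t-x)_+$, and put

$$\mathcal D_i(\varphi)=\operatorname{tr}\varphi(K_i)-\operatorname{tr}\varphi(K_i-NN^\top).$$

Since the eigenvalues agree, it suffices to bound $|\mathcal D_1(\varphi)-\mathcal D_2(\varphi)|$.

Let $\varphi_\tau$ be the convolution of $\varphi$ with $\mathcal N(0,\tau^2)$. By interlacing, the eigenvalue counting functions of $K_i$ and $K_i-NN^\top$ differ by at most $k$. Therefore

$$|\mathcal D_i(\varphi)-\mathcal D_i(\varphi_\tau)|\le k\|\varphi'-\varphi_\tau'\|_{L^1}\le k\tau.$$

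Next,

$$\mathcal D_i(\varphi_\tau)=\int_0^1\operatorname{tr}\big[N^\top\varphi_\tau'(K_i-tNN^\top)N\big]dt,$$

$$\varphi_\tau'(t)=\frac12+\frac1\pi\int_0^\infty e^{-\tau^2\theta^2/2}\,\frac{\sin\theta(t-x)}\theta\,d\theta.$$

For symmetric matrices, $\|e^{i\theta T}-e^{i\theta T'}\|\le|\theta|\|T-T'\|$. Thus $\varphi_\tau'$ is Lipschitz in operator norm with constant at most $1/\tau$, and

$$|\mathcal D_1(\varphi_\tau)-\mathcal D_2(\varphi_\tau)|\le k\|N\|^2\eta/\tau.$$

Take $\tau=\sqrt\eta$. ∎

For $\eta>0$, let $P_j$ be the spectral projection of $K$ on $I_j=[j\eta,(j+1)\eta)$. Let $\mathcal E_\eta$ be spanned by the columns of all the $P_j\chi$, together with the ranges of those $P_j$ for which $F(I_j)=0$. A superscript $\perp$ on a vector or on $\Xi$ denotes projection onto $\mathcal E_\eta^\perp$.

Call $b\in\mathbb R^n$ *observable* if $\|b\|\le1$ and $b$ is a function of $(X,\chi,K)$ and an independent seed.

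**Proposition A.4.** *For each column $\xi$ of $\Xi$ and each $\varepsilon>0$,*

$$\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{b\text{ observable}}\mathbb P\big(|b^\top\xi^\perp|>\varepsilon\big)=0.$$

*Proof.* Write $\xi=W^\top v$, where $v$ is a column of $\Sigma^{-1}M$. Condition on $X$ and the seed. The bounds on $\mathcal B$ below are uniform in both.

**Step 1: an almost invariant subspace.** This step is the classical Weyl–von Neumann construction. Split $[\sigma_-,\sigma_+]$ into at most $L$ intervals of length at most $\sigma_+/L$. Project $v$ and the columns of $X$ onto the corresponding spectral subspaces of $\Sigma$. These projections span a space of dimension $k\le3L$ that contains $v$ and the columns of $X$.

Choose an orthonormal basis $Q$ of this space, with each column in one spectral subspace. Put $P=QQ^\top$ and

$$\Sigma'=P\Sigma P+(I-P)\Sigma(I-P).$$

Every column $Q_i$ has $\|(I-P)\Sigma Q_i\|\le\sigma_+/L$. Hence $\|\Sigma-\Sigma'\|_F^2\le6\sigma_+^2/L$.

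Let $\mathbb P'$ be the law of $W$ when $\Sigma'$ replaces $\Sigma$, with $v$ and $X$ unchanged. Both covariances have spectrum in $[\sigma_-,\sigma_+]$, so

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le Cn/L.\tag{11}$$

Set $N=W^\top Q$. Both $\chi=NQ^\top X$ and $\xi=NQ^\top v$ are functions of $N$. Under $\mathbb P'$, the matrices $N$ and $K-NN^\top$ are independent. The density of $(K,N)$ is therefore

$$\mathsf p(K,N)=f_0(N)\,f(K-NN^\top).$$

Here $f_0$ is invariant under left multiplication by orthogonal matrices, and $f$ is as in Lemma A.2 with $p'=p-k$.

**Step 2: a typical event.** Let $\mathcal T$ be the event that

$$\|K\|\le C_0,\qquad K-NN^\top\succeq c_0I,$$

and that, for each of the finitely many $j$ with $F(I_j)>0$,

$$\operatorname{rank}P_j-2\ge nF(I_j)/2,\qquad\|P_j\xi\|^2\le C_0F(I_j).\tag{12}$$

By Lemma A.1, the singular value bounds and $c>1$, we can choose $c_0,C_0>0$ independent of $L$ and $\eta$ so that $\mathbb P(\mathcal T)\to1$ for every fixed $L,\eta$. Put

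$$\mathcal B=\mathcal T\cap\{|b^\top\xi^\perp|>\varepsilon\}.$$

This event is determined by $(K,N)$.

**Step 3: rotations within spectral windows.** Let $\Gamma$ be orthogonal and commute with every $P_j$. Then $\|\Gamma^\top K\Gamma-K\|\le\eta$, and $K-\Gamma NN^\top\Gamma^\top$ has the same eigenvalues as $\Gamma^\top K\Gamma-NN^\top$.

Suppose that $\eta\le c_0/2$. On $\mathcal T$ we have $\|N\|^2\le C_0$, and Lemmas A.2 and A.3 give

$$\mathsf p(K,N)\le e^{CnL\sqrt\eta}\,\mathsf p(K,\Gamma N).$$

For each $K$, average $\mathsf p(K,\Gamma N)$ over Haar measure on this group of matrices $\Gamma$. The result is the density of a probability law $\bar{\mathbb P}$, and

$$\mathbb P'(\mathcal B)\le e^{CnL\sqrt\eta}\,\bar{\mathbb P}(\mathcal B).$$

Under $\bar{\mathbb P}$, the law of $N$ given $K$ is invariant under independent rotations of the windows. Condition on $K$, $\chi$, $\xi-\xi^\perp$ and the norms $\|P_j\xi^\perp\|$. This fixes $b$ and determines whether Eq. (12) holds. The conditional law is invariant under the window rotations that fix $\mathcal E_\eta$ pointwise. So for $F(I_j)>0$ the vectors $P_j\xi^\perp$ are independent and uniform on spheres, in spaces of dimension at least $\operatorname{rank}P_j-2$. The other $P_j\xi^\perp$ vanish.

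A uniform vector on a sphere of radius $R$ in $\mathbb R^{k'}$ is sub-Gaussian with variance proxy $R^2/k'$. Under Eq. (12), $b^\top\xi^\perp$ thus has variance proxy at most $2C_0/n$. Hence

$$\bar{\mathbb P}(\mathcal B)\le2e^{-n\varepsilon^2/(4C_0)}.$$

For fixed $L$ and all sufficiently small $\eta$, it follows that $\mathbb P'(\mathcal B)\le2e^{-n\varepsilon^2/(8C_0)}$.

**Step 4: return to the true law.** Data processing gives

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\ge\mathbb P(\mathcal B)\log\frac1{\mathbb P'(\mathcal B)}-\log2.$$

With Eq. (11), this yields $\mathbb P(\mathcal B)\le C/(L\varepsilon^2)+o(1)$. Add $\mathbb P(\mathcal T^c)$, and let $n\to\infty$, then $\eta\downarrow0$, then $L\to\infty$. ∎

### A.3. Proof of Theorem 4.3(i) and (ii)

**Step 1: the optimal filter.** The functions $(x+j)^{-1}$, $j=1,2,\dots$, span a dense subspace of $L^2(F)$. Indeed, if $\varphi$ is orthogonal to all of them, the Stieltjes transform of $\varphi\,dF$ is analytic at infinity and has zeros accumulating there, so it vanishes.

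Let $\Theta=\Pi^{-1}\Lambda$. In the Hilbert space $L^2(\Pi\,dF)$ of $\mathbb R^2$-valued functions, project each column of $\Theta$ onto the span of the first $\ell$ of these functions with coefficients in $\mathbb R^2$. Write the result as $\Theta_\ell(x)=\sum_{j\le\ell}C_j/(x+j)$. Then

$$J_\ell:=\int\Theta_\ell^\top\Pi\,\Theta_\ell\,dF=\int\Theta_\ell^\top\Lambda\,dF\longrightarrow J,$$

$$\varepsilon_\ell^2:=\int\operatorname{tr}\big[(\Theta-\Theta_\ell)^\top\Pi(\Theta-\Theta_\ell)\big]dF\longrightarrow0.$$

Fix $\ell$ and define

$$\hat\Xi=\sum_{j\le\ell}(K+j)^{-1}\chi C_j,\qquad Y=\Xi-\hat\Xi.$$

The matrix $\hat\Xi$ is $\mathcal G$-measurable. By Eq. (8),

$$\hat\Xi^\top\hat\Xi\to J_\ell,\qquad\hat\Xi^\top Y\to0,\qquad Y^\top Y\to J_\star-J_\ell.\tag{13}$$

**Step 2: the residual cannot be predicted.** For a window with $F(I_j)>0$,

$$\chi^\top P_j\chi\to\int_{I_j}\Pi\,dF\succ0,\qquad\chi^\top P_jY\to\int_{I_j}\Pi(\Theta-\Theta_\ell)\,dF.$$

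For the other windows, $\|P_jY\|\to0$. By Cauchy–Schwarz in each window, the projection of $Y$ onto $\mathcal E_\eta$ has Frobenius norm at most $\varepsilon_\ell+o_P(1)$.

The matrix $\hat\Xi$ is within $C_\ell\eta\|\chi\|$ of $\mathcal E_\eta$, because $\Theta_\ell$ is Lipschitz on $[0,\infty)$. Proposition A.4 controls the remaining term $b^\top\Xi^\perp$. Since $Y$ does not depend on $\eta$, we conclude that for every $\varepsilon>0$,

$$\sup_{b\text{ observable}}\mathbb P\big(\|b^\top Y\|>\varepsilon_\ell+\varepsilon\big)\to0.\tag{14}$$

**Step 3: passage to test scores.** Let $S_0=W_0W_0^\top$ and $E=[e,e']$. By the Woodbury identity, the last two rows of $\sqrt n\,(K+j)^{-1}\chi$ are

$$\big(I_2+n^{-1}E^\top(S_0+j)^{-1}E\big)^{-1}E^\top(S_0+j)^{-1}X.$$

Concentration of Gaussian quadratic forms and Eq. (5) show that the matrix being inverted tends to $\kappa_jI_2$, for a constant $\kappa_j\ge1$. Define

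$$G_\ell=\sum_{j\le\ell}\kappa_j^{-1}(S_0+j)^{-1}XC_j,$$

which depends only on the training data. The last two rows of $\sqrt n\,[\hat\Xi,\Xi]$ are then

$$E^\top[G_\ell,\Sigma^{-1}M]+o_P(1).\tag{15}$$

We use the following observation. An $n\times k$ random matrix whose law is invariant under left orthogonal multiplication is distributed as a uniform frame times the square root of its Gram matrix, with independent factors. If $k$ is fixed and the Gram matrix tends to $\Omega$, then any two rows, multiplied by $\sqrt n$, converge in law to independent $\mathcal N(0,\Omega)$ vectors.

This applies to $[\hat\Xi,\Xi]$, because the law of $W$ is invariant under right orthogonal multiplication. On the other hand, given the training data, the two rows of $E^\top[G_\ell,\Sigma^{-1}M]$ are independent centered Gaussians with covariance

$$\Omega_n=[G_\ell,\Sigma^{-1}M]^\top\Sigma\,[G_\ell,\Sigma^{-1}M].$$

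Comparing characteristic functions shows that the first two moments of $e^{-v^\top\Omega_nv/2}$ tend to those of the constant $e^{-v^\top\Omega v/2}$. Thus $\Omega_n\to\Omega$, and Eq. (13) gives

$$G_\ell^\top\Sigma G_\ell\to J_\ell,\qquad M^\top G_\ell\to J_\ell.\tag{16}$$

Now let $\ell=\ell_n\to\infty$ slowly enough that Eqs. (13)–(16) remain valid with $J_\ell$ replaced by $J$ and $\varepsilon_\ell$ by $0$. Write $G=G_{\ell_n}$. Set $G=0$ on the event, of vanishing probability, that $\|G\|$ exceeds a sufficiently large constant. The scores $G^\top e$ and $G^\top e'$ are $\mathcal G$-measurable.

**Step 4: a conditionally independent copy.** We use the replica device familiar from Bayesian inference (see, e.g., Barbier et al., 2019). Let $Y'$ be a conditionally independent copy of $Y$ given $\mathcal G$. It can be generated from $\mathcal G$ and an independent seed, and $\|Y'\|=O_P(1)$. Eq. (14) therefore gives $Y'^\top Y\to0$.

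The matrix $[\hat\Xi,Y,Y']$ has a left-invariant law, and its Gram matrix tends to

$$\operatorname{diag}(J,\ J_\star-J,\ J_\star-J).\tag{17}$$

Its last two rows, multiplied by $\sqrt n$, thus converge to independent Gaussians with this covariance.

**Step 5: arbitrary classifiers.** Define

$$L_d(e)=\exp\big(d^\top M^\top\Sigma^{-1}e-\tfrac12d^\top M^\top\Sigma^{-1}Md\big),\qquad\hat L_d(e)=\exp\big(d^\top G^\top e-\tfrac12d^\top Jd\big).$$

A Gaussian change of measure gives $r_d=\mathbb E_e[h(e)L_d(e)]$. Put $\hat r_d=\mathbb E_e[h(e)\hat L_d(e)]$ and

$$\mathcal U=(L_d-\hat L_d)(e)\,(L_d-\hat L_d)(e').$$

Then $\mathbb E(r_d-\hat r_d)^2=\mathbb E[h(e)h(e')\,\mathcal U]$.

By Assumption 4.2, $h(e)h(e')$ is a function of $O[X,W]$ and the learner's seed. The law of $O[X,W]$ given $(X,W)$ depends only on $\mathcal G$. Hence $h(e)h(e')$ and $\mathcal U$ are conditionally independent given $\mathcal G$, and

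$$\mathbb E(r_d-\hat r_d)^2\le\big\|\mathbb E[\mathcal U\mid\mathcal G]\big\|_{L^2}=(\mathbb E\,\mathcal U\mathcal U')^{1/2}.\tag{18}$$

Here $\mathcal U$ is a function of $(\mathcal G,Y)$, and $\mathcal U'$ is the same function of $(\mathcal G,Y')$.

By Eqs. (15) and (17), $\mathcal U\mathcal U'$ converges in law to an integrable variable multiplied by four factors of the form

$$\exp\big(d^\top w-\tfrac12d^\top(J_\star-J)d\big)-1,\qquad w\sim\mathcal N(0,J_\star-J).$$

These factors have mean zero and are independent of each other and of that variable. Since $G$ and $M$ are bounded, $\mathcal U\mathcal U'$ is bounded in $L^2$. So the right side of Eq. (18) tends to zero.

The number $\hat r_d$ is unchanged when $h(e)$ is replaced by its average over $e$ given $G^\top e$. With $w\sim\mathcal N(0,I_2)$, there is thus a random function $\psi_n:\mathbb R^2\to[0,1]$, the same for all $d$, such that

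$$\hat r_d=\mathbb E_w\Big[\psi_n(w)\exp\big(d^\top(G^\top\Sigma G)^{1/2}w-\tfrac12d^\top Jd\big)\Big]=\mathbb E_w\,\psi_n(J^{1/2}d+w)+o_P(1).$$

After averaging over the component of $w$ in $\ker J$, the last expectations form a point of $\mathcal R(J)$. This proves (i).

**Step 6: linear scores.** Normalize $\|\beta\|=1$. Repeat Step 5 with $\beta^\top e$ in place of $h(e)$, and $v^\top(\Sigma^{-1}M-G)^\top e$ in place of $(L_d-\hat L_d)(e)$. The product $(\beta^\top e)(\beta^\top e')$ is bounded in $L^2$, and the four limiting factors are again independent and centered. We obtain

$$v^\top M^\top\beta-v^\top G^\top\Sigma\beta\to0.$$

Cauchy–Schwarz and $G^\top\Sigma G\to J$ prove (ii). ∎

### A.4. Proof of Theorem 4.3(iii) and Corollary 5.1

Since $n_h=o(n)$, the fitting sample of Algorithm 1 has the same limits as the full sample. Apply the preceding notation to the fitting sample. It contains a conflicting example and an example from cell $(1,1)$, so $V_n$ is invertible. The ridge fits at penalty $j$ are

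$$(S_0+XX^\top+j)^{-1}XV_n^{1/2}=(S_0+j)^{-1}X\big(I+X^\top(S_0+j)^{-1}X\big)^{-1}V_n^{1/2}.$$

Their span therefore contains the columns of $G_{\ell'}$ for every $\ell'\le\ell$.

The output does not depend on the basis $Q$ of this span, so for the analysis take $Q^\top\Sigma Q=I$. Put $J_Q=M^\top QQ^\top M$, which is bounded since $J_Q\preceq M^\top\Sigma^{-1}M$. For all $v$,

$$v^\top J_Qv=\max_{\beta\in\operatorname{span}Q}\{2v^\top M^\top\beta-\beta^\top\Sigma\beta\}.$$

Taking $\beta=G_{\ell'}v$ and using Eq. (16) gives, for every fixed $\ell'\le\ell$,

$$J_Q\succeq J_{\ell'}-o_P(1)I.\tag{19}$$

Given the fitting sample, the held-out vectors $Q^\top z_i$ are independent $\mathcal N(Q^\top Md_i,I)$, in dimension at most $2\ell$. Put $\epsilon=\sqrt{\ell/n_h}$. For small $\epsilon$, the singular value bounds give

$$\|\hat M-Q^\top M\|+\|\hat\Sigma-I\|=O_P(\epsilon),$$

with constants independent of $n$, $\ell$ and $n_h$. Consequently,

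$$M^\top\hat G,\quad\hat G^\top\Sigma\hat G,\quad\hat J\quad\text{all equal}\quad J_Q+O_P(\epsilon).\tag{20}$$

In (iii), $\ell\to\infty$ and $\epsilon\to0$. Eq. (19) gives $J_Q\succeq J-o_P(1)I$. Part (ii), applied to $\hat Gv$, gives

$$v^\top J_Qv\le\sqrt{v^\top Jv\cdot v^\top J_Qv}+o_P(1).$$

Hence $J_Q\to J$, and Eq. (20) proves (iii).

The upper bound in Corollary 5.1 is (ii) with $v=(1,-J_{12}/J_{22})^\top$. For attainment, let $\Delta_Q^2$ be the Schur complement of $(J_Q)_{22}$ in $J_Q$. When $(J_Q)_{22}$ is bounded below, Eq. (20) and the definition of $\hat\beta$ give

$$\nu^\top\hat\beta=O_P(\epsilon),\qquad\mu^\top\hat\beta=\Delta_Q^2+O_P(\epsilon),\qquad\hat\beta^\top\Sigma\hat\beta=\Delta_Q^2+O_P(\epsilon).\tag{21}$$

Since $\Delta_Q\to\Delta>0$, the corollary follows. The threshold in Algorithm 1 tends to the midpoint $\Delta^2/2$ of the class means. ∎

### A.5. Proof of Theorem 5.2

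The criterion for $\delta=0$ is Eq. (9). Since $\Delta^2=\min_\gamma(1,-\gamma)J(1,-\gamma)^\top$, Eq. (10) gives

$$\Delta^2\asymp\min_\gamma\big\{q_{11}\|B_\mu-\gamma B_\nu\|^2+q_{10}\|B_\mu\|^2+q_{01}\|\gamma B_\nu\|^2\big\}.$$

For the upper bound in Eq. (3), choose the $\gamma$ defining $\delta$, for which $\|\gamma B_\nu\|\le\|B_\mu\|$.

For the lower bound, the first term is always at least $q_{11}\delta^2$. If $\|\gamma B_\nu\|\ge\|B_\mu\|/2$, the other two sum to at least $\bar q\|B_\mu\|^2/4$. Otherwise the first term is at least $q_{11}\|B_\mu\|^2/4$. This proves Eq. (3).

**Part (a)** follows from Eq. (3) and Corollary 5.1, since $m/p\to\bar q/c$.

**Part (b).** Fix $\ell$ so that $(J_\ell)_{22}>0$ and the corresponding Schur complement of $J_\ell$ exceeds $a_0^2$. Schur complements are monotone in the semidefinite order. By Eq. (19), $\Delta_Q^2$ therefore exceeds $a_0^2$ by a fixed margin with probability tending to one. For $m$ large, the errors in Eq. (21) are at most $C\sqrt{\ell/m}$ with probability at least $0.95-o(1)$. This gives both claims.

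**Part (c).** Let $b_l$ be independent Bernoulli variables with mean $\theta$, and reassign causal coordinates by setting

$$\mu_l'=(1-b_l)\mu_l,\qquad\nu_l'=\nu_l+b_l\mu_l.$$

The supports remain disjoint, and the profiles converge in probability to the stated limits. Only the means of the $m$ conflicting examples change. We may reveal $O$ to the learner.

The likelihood ratio of the resulting mixture to the original training law is $\prod_l(1-\theta+\theta\mathcal L_l)$. Under the original law, the $\mathcal L_l$ are independent, with mean $1$ and second moment $e^{m\mu_l^2/\sigma_l}$. The second moment of the likelihood ratio is thus

$$\prod_l\big(1+\theta^2(e^{m\mu_l^2/\sigma_l}-1)\big)\le\exp\big((1+o(1))\,c'^2\,\mu^\top\Sigma^{-1}\mu\big).$$

Choose $c'$ so that the total variation distance is eventually at most $0.1$.

Under the mixture, the $b_l$ are independent given the data, with means $\theta_l=\theta\mathcal L_l/(1-\theta+\theta\mathcal L_l)$. As $m\|\mu\|_\infty^2\to0$, we have $\max_l\mathbb E(\theta_l-\theta)^2\to0$. For a data-dependent unit vector $\beta$,

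$$\beta^\top(\nu'-\nu-\theta\mu)=\sum_l\beta_l\mu_l(b_l-\theta_l)+\sum_l\beta_l\mu_l(\theta_l-\theta).$$

The first sum is conditionally centered, with variance at most $\|\mu\|_\infty^2$. The square of the second is at most $\sum_l\mu_l^2(\theta_l-\theta)^2$. Both vanish, so the disparity on the new instance is

$$u'(\beta)=u(\beta)+\theta a(\beta)+o_P(1).$$

The event $\{|a|\ge a_0,\ |u|\le\theta a_0/3\}$ has mixture probability at least $0.8$. On it, $|u'|\ge2\theta a_0/3-o_P(1)$. By averaging, we can select deterministic reassignments whose profiles converge and for which $|u'|>\theta a_0/3$ with probability at least $0.8-o(1)$. ∎

### A.6. Proof of Theorem 5.3

Put $\bar\alpha_y=n^{-1}\sum_i\hat\alpha_iy_i$ and $\bar\alpha_s=n^{-1}\sum_i\hat\alpha_is_i$. We use the following consequence of Mai & Loubes (2026, Theorem 4.4). There is a bounded $\vartheta>0$ such that, with $R=(I+\vartheta\Sigma)^{-1}$,

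$$\mu^\top\beta=\bar\alpha_y\,\mu^\top R\mu+o_P(1),\qquad\nu^\top\beta=\bar\alpha_s\,\nu^\top R\nu+o_P(1),$$

$$\beta^\top\Sigma\beta\ge n^{-2}\|\hat\alpha\|^2\|R\Sigma\|_F^2-o_P(1).$$

We have rewritten their conditional means using $\sum_i\hat\alpha_i=0$. The matrix norm in their variance formula is the Frobenius norm, as their proof shows.

By Cauchy–Schwarz, $|\bar\alpha_y-\bar\alpha_s|\le\sqrt m\,\|\hat\alpha\|/n$. Also,

$$\mu^\top R\mu\le\frac{\|\mu\|^2}{1+\vartheta\sigma_-},\qquad\|R\Sigma\|_F^2\ge\frac{p\,\sigma_-^2}{(1+\vartheta\sigma_-)^2}.$$

Balance gives $\bar\alpha_s\to0$, and nondegeneracy keeps the variance bounded below. Eq. (4) follows, as does $u(\beta)\to0$.

For the second claim, spread $\mu$ evenly over half of the coordinates, with variance $1$. Spread $\nu$ evenly over the other half, with variance $2$. Take

$$\|\mu\|^2=\|\nu\|^2=\tau\ge1,\qquad q_{10}=q_{01}=\bar q/2,\qquad q_{00}=q_{11}=(1-\bar q)/2,$$

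with $0<\bar q<1/2$.

Multiplying $\rho$ by $\tau$ multiplies $\Lambda$ by $\tau$ and increases $\Pi$ by a factor of at most $\tau$. So $J$ grows by a factor of at least $\tau$. Applying Eq. (3) at $\tau=1$ gives $\Delta^2\ge c_1\tau$, with $c_1>0$ independent of $\bar q$.

First choose $\tau$ so that $\Phi(-\sqrt{c_1\tau}/2)\le\varepsilon$. Then choose $\bar q$ so small that $\Phi(-\tau\sqrt{\bar q/c}/2)\ge1/2-\varepsilon$. Corollary 5.1 and Eq. (4) complete the proof. ∎

### A.7. Proof of Theorem 6.1

Here $\bar q=0$. By Eqs. (9) and (10), $Jv=0$ if and only if $v_1\rho_\mu+v_2\rho_\nu=0$.

If $\rho_\mu=\rho_\nu$, then $w_{10}$ and $w_{01}$ have the same law. Theorem 4.3(i) gives $r_{10}-r_{01}\to0$. Together with equalized odds, this makes all four rates asymptotically equal.

If $\rho_\mu\ne\rho_\nu$, the four means $Jd$ are distinct. Distinct translates of a Gaussian law are linearly independent, as their characteristic functions show. There is therefore a bounded continuous $\psi_0$ with $\mathbb E\,\psi_0(w_d)=y$ for all four cells. Take $\psi=1/2+\varepsilon\psi_0$ with $\varepsilon=1/(2\|\psi_0\|_\infty)$, and apply Theorem 4.3(iii). ∎

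## B. Algorithm for Fair Stacking of Ridge Regressions

**Algorithm 1.** The inputs are the training set, a holdout size $n_h<m/2$, and a number $\ell$ of ridge penalties.

1. Hold out $n_h$ examples from cell $(1,1)$ and $n_h$ from the larger conflicting cell. Let $Z$ and $D$ describe the remaining $n'$ examples.
2. For $j=1,\dots,\ell$, regress both $y$ and $s$ on the features, obtaining the two weight vectors $(ZZ^\top/n'+jI)^{-1}ZD/n'$. Let $Q$ be a basis of the span of all $2\ell$ vectors.
3. Compute $Q^\top z_i$ on the held-out examples. Let $\hat\Sigma$ be their pooled within-cell covariance. Let $\hat M$ be the matrix for which $\hat Md$ is their mean in each of the two held-out cells $d$.
4. Set $\hat G=Q\hat\Sigma^{-1}\hat M$ and $\hat J=\hat M^\top\hat\Sigma^{-1}\hat M$.
5. Return $\hat G$, the weight vector $\hat\beta=\hat G\,(1,-\hat J_{12}/\hat J_{22})^\top$, and the threshold $(\hat J_{11}-\hat J_{12}^2/\hat J_{22})/2$.

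All weight vectors are linear combinations of training features, and every step can be carried out with the kernel matrix.
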